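# Optimal Risk Management Using Portfolios of Long Options

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how an institution with a fixed hedging budget should minimize its Value-at-Risk (VaR) when it may buy any portfolio of puts and calls on its exposure, at any strikes and in any quantities. We assume that the exposure has continuous, strictly increasing distribution functions under the actual and pricing measures, and that its unhedged VaR quantile lies below the forward price. We show that two options always suffice, that two are sometimes necessary, and that a one-dimensional minimization finds them. We also give a necessary and sufficient condition for the single-put rule of Ahn, Boudoukh, Richardson and Whitelaw to be optimal. In the Black-Scholes model with tail probability $\alpha\le\frac12\Phi(-\sigma\sqrt\tau)$, that rule is optimal at every budget if and only if the drift is at least the risk-free rate. With a lower drift, it overpays for small VaR reductions by an unbounded factor. In a Gaussian model with many assets and dates, the rule is optimal at every budget among all nonnegative convex payoffs if and only if the pricing kernel is a nonincreasing function of the exposure.

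## 1 Introduction

Institutions that report Value-at-Risk often control it by buying options, and they must decide which options to buy. Ahn, Boudoukh, Richardson and Whitelaw (1997, 1999), henceforth ABRW, gave a simple answer for a lognormal exposure hedged with one put. The best strike does not depend on the budget, so additional money should buy more of the same option until the hedge ratio reaches one.

Their derivation takes the hedge ratio to be at most one. For larger budgets, Appendix A.3 of the 1997 paper states without proof that the institution should hold exactly one put and raise its strike. We call the combination of these two prescriptions the *benchmark rule*.

Later work has mostly enlarged the model. Annaert et al. (2007) study bonds. Deelstra, Vanmaele and Vyncke (2010) treat general underlyings and a class of risk measures, Ramponi (2012) treats regime-switching jump-diffusions, and Bajo, Barbi and Romagnoli (2015) add basis and quantity risk. In each case the hedge is a single option. Capiński (2015) allows several strikes, for VaR and conditional VaR, but caps the total hedge ratio at one.[^1]

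Such a cap makes the hedged payoff monotone in the exposure, so that its quantile is the payoff at one known price. Without the cap, the institution also chooses which outcomes to leave unprotected, and the problem is no longer convex. To our knowledge it has not been solved. We solve it under the assumptions of Section 2.1, and obtain four results.

First, among all long option portfolios there is an optimal one with at most two options. Its strikes solve conditional-mean equations that generalize the ABRW equation.

Second, a scalar condition determines exactly when the benchmark rule is optimal. The corner solution at a hedge ratio of one can fail, even among single puts. Budget invariance survives in a modified form, in which a *pair* of put strikes remains optimal over a range of budgets.

Third, in the Black-Scholes model the dividing line is the sign of the risk premium, provided that $2\alpha\le\Phi(-\sigma\sqrt\tau)$. If $\mu\ge r$, no long option portfolio improves on the benchmark. If $\mu<r$, the benchmark is strictly suboptimal at every positive budget for which it prescribes the ABRW strike.

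Fourth, ABRW suggest in closing that an institution with several exposures should use an option on the aggregate. In a Gaussian model we determine exactly when the benchmark put on the aggregate is optimal at every budget.

Section 2 sets up the problem. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. The proofs are in the Appendix.

[^1]: If option sales are allowed, the problem becomes one of quantile hedging, with knock-out payoffs or spreads as solutions; see Föllmer and Leukert (1999), Cong (2013), and Embrechts, Schied and Wang (2019). Convex contracts with slope at most one are studied in reinsurance by Cai et al. (2008) and Cheung (2010). Our Lemma 1 is related to the supporting-line argument of the latter. Bell (2014) studies the quantity of at-the-money puts by simulation.

## 2 VaR Control with Option Portfolios

### 2.1 The Hedged Payoff

Let $S$ be the value of the exposure at the horizon $\tau$. It takes values in $J=(\ell,\infty)$, where $\ell$ may be $-\infty$. Its distribution functions are $F$ under the actual measure $P$ and $G$ under the pricing measure $Q$. Fix $\alpha\in(0,1)$, and write $q=F^{-1}(\alpha)$ and $\bar s=E^Q[S]$. Throughout we assume that

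- $F$ and $G$ are continuous and strictly increasing on $J$, and $E^Q|S|<\infty$;
- $q<\bar s$, which is the condition for the ABRW strike to exist.

A *hedge* is a convex function $g:J\to[0,\infty)$. Every long portfolio of puts and calls is a hedge. In the Black-Scholes model, so is the horizon value of European puts and calls that expire later. The cost of $g$, in horizon dollars, is $E^Q[g(S)]$. The cost of one put is $p(x)=E^Q[(x-S)^+]$.

We say that $g$ *secures* the level $v$ if

$$P\big(S+g(S)<v\big)\le\alpha .$$

The VaR is the current value of the exposure minus the highest secured level. The unhedged position secures $q$. For $v\ge q$, the cost/VaR frontier is described by

$$C(v)=\inf\{E^Q[g(S)]:\ g\text{ is a hedge that secures }v\}.$$

A hedge that attains this infimum is *optimal at* $v$.

### 2.2 The Benchmark Rule

Define

$$m(x)=E^Q[S\mid S<x].$$

This is a continuous, strictly increasing map from $J$ onto $(\ell,\bar s)$. The ABRW strike $X^*$ solves $m(X^*)=q$.

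To secure $v<X^*$, the benchmark buys $(v-q)/(X^*-q)$ puts struck at $X^*$. To secure $v\ge X^*$, it buys one put struck at $v$, which we call the *full hedge*. Its cost is

$$C_0(v)=\begin{cases}(v-q)\,G(X^*)&\text{if } q\le v<X^*,\\ p(v)&\text{if } v\ge X^*.\end{cases}$$

## 3 Hedging VaR with Two Options

### 3.1 The Optimal Portfolio

The hedged payoff is convex in $S$, so it falls short of $v$ on an interval. We index the candidate intervals $(a,b)$ by their right endpoint $b\ge q$, and set

$$a=a(b)=F^{-1}\big(F(b)-\alpha\big),\qquad a(q)=\ell .$$

Call $b$ *active* if $a(b)<m(b)$, or equivalently if

$$P\big(m(b)<S<b\big)<\alpha. \tag{1}$$

The point $q$ is always active. For active $b>q$, define the lower strike $K=K(b)\in(a,b)$ by

$$E^Q[S\mid S<K]=a. \tag{2}$$

Set $K(q)=\ell$. When $b=q$, terms containing $G(K)$ or $(K-s)^+$ are omitted.

Next define $X=X(b)$ and $Y=Y(b)$ so that

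$$E^Q[S\mid Y<S<X]=b. \tag{3}$$

There are two cases, and each gives a candidate hedge for levels $v$ with $b\le v<X$.

**Two puts.** If $E^Q[S\mid S>K]>b$, take $Y=K$. Then (3) has a unique solution $X\in(b,\infty)$. Let

$$g_{b,v}(s)=k\,(X-s)^++(1-k)\frac{b-a}{K-a}\,(K-s)^+,\qquad k=\frac{v-b}{X-b}. \tag{4}$$

**A put and a call.** Otherwise take $X=\infty$. Then (3) has a unique solution $Y\in[K,b)$. Let

$$g_{b,v}(s)=\frac{v-a}{K-a}\,(K-s)^++\frac{v-b}{b-Y}\,(s-Y)^+. \tag{5}$$

The point $b=q$ falls in the first case, with $X(q)=X^*$, and gives the ABRW hedge. Finally, put

$$L_b(v)=(v-a)\,G(K)+(v-b)\,Q(Y<S<X),$$

$$\mathcal A(v)=\{b\in[q,v]:\ b\text{ is active and }X(b)>v\}.$$

**Proposition 1:** *Let $v>q$. If $\mathcal A(v)$ is empty, the full hedge is optimal at $v$. Otherwise*

$$C(v)=\min_{b\in\mathcal A(v)}L_b(v)<p(v),$$

*the minimum is attained, and $g_{b,v}$ is optimal for every minimizer $b$.*

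*The function $C$ is continuous and strictly increasing from $[q,\infty)$ onto $[0,\infty)$. Hence, for a budget $B>0$, a hedge that is optimal at $v=C^{-1}(B)$ minimizes VaR.*

Portfolio (4) combines a full hedge at $X$ with an overhedge at $K$. The low-strike puts lift the worst outcomes above the target. This frees probability, which the institution spends on leaving more moderate losses unprotected. The trade is worthwhile when the extreme outcomes are cheap enough to insure.

### 3.2 When One Put Is Enough

**Proposition 2:** *Let $v>q$.*

*(i) The benchmark is optimal at $v$ if and only if $X(b)\le\max(X^*,v)$ for every active $b\in[q,v]$.*

*(ii) The benchmark is optimal at every budget if and only if every active $b>q$ satisfies*

$$b<X^*\quad\text{and}\quad (b-a)\,G(K)\ge(b-q)\,G(X^*). \tag{6}$$

*(iii) Suppose that $\mathcal A(v)$ is nonempty and that $X$ is finite on it. Then the optimal $b$ are those that maximize $X(b)$ on $\mathcal A(v)$. For such a $b$, the same strikes $K(b)$ and $X(b)$ are optimal at every level in $[b,v]$, and $C$ is affine there with slope $G(X(b))$.*

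*(iv) For $v\ge X^*$, the full hedge is the cheapest way to secure $v$ with one put or one call, in any quantity, if and only if $v$ is not active.*

Part (iii) extends the ABRW invariance result, which is the case $b=q$. Part (iv) gives the exact range of validity of their corner solution.

### 3.3 The Black-Scholes Case

Let the exposure follow a geometric Brownian motion with drift $\mu$ and volatility $\sigma$, and let $r$ be the risk-free rate. Write $\eta=\sigma\sqrt\tau$ and $\lambda=(\mu-r)\sqrt\tau/\sigma$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Then

$$G(x)=\Phi(z),\qquad F(x)=\Phi(z-\lambda),\qquad z=\frac{\ln(x/\bar s)}{\eta}+\frac\eta2 .$$

**Proposition 3:** *In the Black-Scholes model with $q<\bar s$:*

*(i) If $\mu\ge r$ and $2\alpha\le\Phi(-\eta)$, the benchmark is optimal among all hedges at every budget.*

*(ii) If $\mu<r$, then $C(v)<C_0(v)$ for every $v\in(q,X^*]$, and $C(v)/C_0(v)\to0$ as $v\downarrow q$.*

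*(iii) If $\Phi(\lambda-\eta/2)<\alpha$, then at every sufficiently large budget a single put with a hedge ratio above one beats the benchmark.*

The restriction in (i) is mild. It allows $\sigma\sqrt\tau$ up to 2.05 when $\alpha=1\%$, and up to 1.64 when $\alpha=2.5\%$. Part (iii) shows that some restriction on volatility is needed even when $\mu\ge r$.

Part (ii) implies that the frontier is not linear at small budgets when the risk premium is negative. It does not say that the dollar saving is large. When $\mu$ is only slightly below $r$, we expect the saving to be very small.

### 3.4 Several Assets and Dates

Suppose now that all prices at all relevant dates are affine in a vector $\xi\in\mathbb R^n$, as under arithmetic Brownian motion. Let $\xi\sim N(0,I)$ under $P$ and $\xi\sim N(-\theta,I)$ under $Q$. The aggregate exposure is

$$S=s_0+\sigma_0\langle\omega,\xi\rangle,\qquad |\omega|=1,\quad \sigma_0>0 .$$

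A hedge is now any convex $g:\mathbb R^n\to[0,\infty)$. This class includes long options on individual assets, spreads, baskets and averages, with different expiration dates.

**Proposition 4:** *In this model, with $q<\bar s$, the benchmark put on $S$ is optimal at every budget if and only if $\theta=\lambda\omega$ for some $\lambda\ge0$.*

The condition says that $dQ/dP$ is a nonincreasing function of the exposure. If a risk unrelated to the exposure carries a premium, options on that risk reduce VaR more cheaply at the margin.

## 4 An Illustration

### 4.1 The ABRW Example

ABRW take a current price of 100, $\mu=0.10$, $\sigma=0.15$, $r=0.05$, $\tau=1$ and $\alpha=2.5\%$. They find $X^*=87.59$. Since $\Phi(-0.15)\approx0.44$, Proposition 3(i) applies. Their hedge, including the corner solution, is therefore optimal among all long portfolios of puts and calls.

If the drift is lowered to any value below 0.05, the benchmark ceases to be optimal at all positive budgets up to the cost of one put at the new $X^*$.

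### 4.2 An Exposure with Crash Risk

Let $\ell=0$ and $\alpha=5\%$, and let $G(x)=x/200$ on $(0,100]$. Let the actual density be 0.003 on $(0,10)$, 0.001 on $(10,60)$ and 0.01 on $(60,100)$. The distributions above 100 play no role.

Here $q=30$, $m(x)=x/2$ and $X^*=60$. Equations (2) and (3) give $K=2a$ and $X=2(b-a)$. By Proposition 2(iii), the institution should leave unprotected the longest available interval of probability 5%.

The length $b-a$ rises from 30 to 50 as $b$ goes from 30 to 60, and is smaller for $b\in(60,100]$. Hence $b=v$ is optimal for $v\le60$, and $b=60$ is optimal for $60\le v<100$.

| Level $v$ | Benchmark | Cost | Optimal hedge | Cost |
|---|---|---|---|---|
| 45 | 0.5 put at 60 | 4.50 | 8 puts at 10 | 2.00 |
| 60 | 1 put at 60 | 9.00 | 5 puts at 20 | 5.00 |
| 70 | 1 put at 70 | 12.25 | 3.75 puts at 20 and 0.25 put at 100 | 10.00 |

The strikes 20 and 100 remain optimal at all budgets between 5 and 25. The level 70 is not active, so by Proposition 2(iv) no single option secures it for less than 12.25. The bound of two options in Proposition 1 is therefore sharp.

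## 5 Conclusion

Under the assumptions of Section 2.1, minimizing VaR over all long option portfolios reduces to choosing one interval of outcomes to leave unprotected. At most two options implement the best choice. In the Black-Scholes model with $2\alpha\le\Phi(-\sigma\sqrt\tau)$, the ABRW rule solves this larger problem at every budget exactly when the risk premium is nonnegative.

Where the rule fails, the improvement exploits the indifference of VaR to the size of the shortfall. The better hedge need not be better under other risk measures. We have also left open whether options that expire before the horizon can help in the lognormal model, since Proposition 4 settles that question only for Gaussian prices.

## Appendix

## A The General Solution

### A.1 A Lower Bound

**Lemma 1:** *Let $g$ secure $v>q$, and let $I=\{s\in J:s+g(s)<v\}$. Put $b=\max(q,\sup I)$, with $b=q$ if $I$ is empty. If $b\in\mathcal A(v)$, the cost of $g$ is at least $L_b(v)$. Otherwise it is at least $p(v)$.*

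**Proof:** The set $I$ is an open interval. It lies below $v$ because $g\ge0$, so $b\in[q,v]$. Since $P(S\in I)\le\alpha$, we have $I\subset(a(b),b)$. Thus $g(s)\ge v-s$ for all $s\in J$ outside $(a,b)$.

Let $D\subset J$ be an interval of positive length whose conditional mean $d=E^Q[S\mid S\in D]$ lies outside $(a,b)$. By Jensen's inequality,

$$E^Q[g(S);S\in D]\ge Q(S\in D)\,g(d)\ge E^Q[v-S;S\in D]. \tag{7}$$

We add (7) over disjoint intervals, skipping empty ones, and use $g\ge0$ elsewhere.

1. If $b\in\mathcal A(v)$, use $(\ell,K)$ and $(Y,X)$. Their conditional means are $a$ and $b$, and the sum is $L_b(v)$.
2. If $b$ is active and $X\le v$, then $Y=K$. Use $(\ell,K)$, $(K,X)$ and $(X,v)$. Their means are $a$, $b$ and a number above $b$, and the sum is $p(v)$.
3. If $b$ is not active, use $(\ell,b)$ and $(b,v)$. Their means are $m(b)\le a$ and a number above $b$, and the sum is again $p(v)$. *Q.E.D.*

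### A.2 Proof of Proposition 1

*The candidates.* Let $b\in\mathcal A(v)$ and $g=g_{b,v}$. If $b>q$, substitution in (4) or (5) shows that $s+g(s)=v$ at $s=a$ and at $s=b$. By convexity, $s+g(s)\ge v$ outside $(a,b)$. If $b=q$, then $s+g(s)$ is increasing and equals $v$ at $q$. In both cases $g$ secures $v$.

The function $g$ is affine on $(\ell,K)$, affine on $(Y,X)$, and zero on the rest of $J$ apart from endpoints. By (2) and (3), its cost is

$$L_b(v)=E^Q[\,v-S;\ S<K\text{ or }Y<S<X\,]. \tag{8}$$

This event contains $\{v<S<X\}$, which has positive probability and on which $v-S<0$. Hence $L_b(v)<p(v)$.

*Existence.* A convex function $g$ is at least $g(x)$ on one of the two sides of $x$. Every hedge therefore satisfies

$$0\le g(x)\le\frac{E^Q[g(S)]}{\min\{G(x),1-G(x)\}}. \tag{9}$$

So a minimizing sequence for $C(v)$ is pointwise bounded. Such a sequence of convex functions on an open interval has a subsequence that converges pointwise to a finite convex function $g$ (Rockafellar (1970), Theorem 10.9).

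By Fatou's lemma, the cost of $g$ is at most $C(v)$. Applied to the indicators of $\{S+g_n(S)<v\}$, the same lemma shows that $g$ secures $v$. Thus $g$ is optimal.

*The formula.* If $\mathcal A(v)$ is empty, Lemma 1 gives $C(v)\ge p(v)$, and the full hedge attains this bound. Otherwise $C(v)<p(v)$. Lemma 1, applied to an optimal $g$, then gives some $b\in\mathcal A(v)$ with $L_b(v)\le C(v)$. Every $L_b(v)$ is the cost of a feasible hedge, so the formula follows.

*The frontier.* Clearly $C(q)=0$. Adding a constant $\delta>0$ to a hedge shows that $C(v)\le C(v+\delta)\le C(v)+\delta$, so $C$ is continuous.

If $g$ is optimal at $v+\delta$, then $g$ is not identically zero. The hedge $(g-\delta)^+$ secures $v$ and is strictly cheaper, so $C$ is strictly increasing.

Finally, by (9), hedges of bounded cost are uniformly bounded on a compact interval of $P$-probability greater than $\alpha$. They cannot secure arbitrarily high levels, so $C(v)\to\infty$. *Q.E.D.*

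### A.3 Proof of Proposition 2

Let $T_v(x)=E^Q[v-S;S<x]$. This function is strictly decreasing on $[v,\infty]$, with $T_v(v)=p(v)$. Moreover $C_0(v)=T_v(\max(X^*,v))$.

Let $b\in\mathcal A(v)$. If $X(b)$ is finite, (8) gives $L_b(v)=T_v(X(b))$. If $X(b)=\infty$, then since $Y<v$,

$$L_b(v)=T_v(\infty)-E^Q[v-S;K<S<Y]\le T_v(\infty).$$

(i) It follows that $L_b(v)<C_0(v)$ exactly when $X(b)>\max(X^*,v)$. Since $p(v)\ge C_0(v)$, Proposition 1 gives the claim.

(ii) If $X(b)\le X^*$ for all active $b$, the benchmark is always optimal by (i). If $X(b)>X^*$ for some active $b$, it fails at $v=\max(b,X^*)$.

It remains to rewrite the condition $X(b)\le X^*$. The map $x\mapsto E^Q[S-b;K<S<x]$ is negative at $b$ and strictly increasing beyond $b$. Its zero there, if it has one, is $X(b)$. So $X(b)\le X^*$ if and only if $b<X^*$ and

$$0\le E^Q[S-b;K<S<X^*]=(q-b)\,G(X^*)-(a-b)\,G(K).$$

This is (6).

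(iii) Minimizing $T_v(X(b))$ amounts to maximizing $X(b)$. Let $b$ be a maximizer and let $v'\in[b,v]$. Then $b\in\mathcal A(v')$. Any other $b'\in\mathcal A(v')$ either lies in $\mathcal A(v)$ or has $X(b')\le v$, so $X(b')\le X(b)$. Hence $C(v')=T_{v'}(X(b))$, which is affine in $v'$ with slope $G(X(b))$.

(iv) If $v$ is active, then $v\in\mathcal A(v)$. The hedge $g_{v,v}$ consists of $(v-a)/(K-a)>1$ puts at one strike, and it costs less than $p(v)$.

Conversely, suppose that $v$ is not active. With a call, or with a put of hedge ratio at most one, the hedged payoff is nondecreasing, so $b=q$ in Lemma 1. With a put of hedge ratio above one, the payoff is smallest at the strike and equals $s$ above it. Then $I$ is empty or $\sup I=v$, so $b\in\{q,v\}$. Neither $q$ nor $v$ lies in $\mathcal A(v)$, and the cost is at least $p(v)$. *Q.E.D.*

## B The Black-Scholes Case

### B.1 Three Lemmas

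Let $b_2=F^{-1}(2\alpha)$.

**Lemma 2:** *If $\lambda\ge0$ and $2\alpha\le\Phi(-\eta)$, then $F$ is convex on $(0,b_2]$, and no $b\ge b_2$ is active.*

**Proof:** The actual density increases up to its mode $M$, and $F(M)=\Phi(-\eta)$. So $b_2\le M$, and $F$ is convex on $(0,M]$.

Let $m_P(b)=E^P[S\mid S<b]$. The likelihood ratio $dF/dG$ is nondecreasing, so $m_P\ge m$. By (1), it suffices to show that

$$\Delta(b):=F(b)-F(m_P(b))\ge\alpha\qquad\text{for }b\ge b_2 .$$

For $b\in[b_2,M]$, Jensen's inequality gives $F(m_P(b))\le E^P[F(S)\mid S<b]=F(b)/2$. Hence $\Delta(b)\ge F(b)/2\ge\alpha$.

For $b\ge M$, write $S=e^{\nu+\eta Z}$ with $Z$ standard normal under $P$. Write also $b=e^{\nu+\eta y}$ and $m_P(b)=e^{\nu+\eta\zeta(y)}$, so that $y\ge-\eta$. The function $\zeta$ is increasing and is less than $\eta/2$. In addition,

$$e^{-\eta(y-\zeta(y))}=E^P\big[e^{-\eta(y-Z)}\mid Z<y\big].$$

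Given $Z<y$, the variable $y-Z$ has density proportional to $e^{yt-t^2/2}$ on $t>0$. This family increases with $y$ in the likelihood-ratio order, so $y-\zeta(y)$ is increasing.

Put $d=-\eta-\zeta(-\eta)>0$. For $y\ge-\eta$ we then have $y\ge\zeta+d$ and $|\zeta+d/2|\le\eta+d/2$. The normal probability of an interval of length $d$ decreases as its midpoint moves away from zero. Therefore

$$\Delta(b)\ge\Phi(\zeta+d)-\Phi(\zeta)\ge\Phi(-\eta)-\Phi(-\eta-d)=\Delta(M)\ge\alpha .$$

*Q.E.D.*

**Lemma 3:** *If $\lambda\ge0$, then $G(x)/F(m(x))$ is nonincreasing in $x$.*

**Proof:** The ratio $G/F$ is nonincreasing because $\Phi$ is log-concave. It is therefore enough to show that $G(m(x))/G(x)$ is nondecreasing. We use the comparison of certainty equivalents in Pratt (1964).

Let $H=G^{-1}$, and let

$$W(z)=\frac{\Phi(z)}{\varphi(z)}=\int_0^\infty e^{zt-t^2/2}\,dt .$$

Both $W$ and $W'=1+zW$ are increasing. With $z=\Phi^{-1}(u)$,

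$$\rho(u):=\frac{uH''(u)}{H'(u)}=(\eta+z)\,W(z)=\eta W(z)+W'(z)-1,$$

so $\rho$ is increasing.

For $t\in(0,1)$, put $H_t(u)=H(tu)$ on $(0,1)$. Then $H_t''(u)/H_t'(u)=\rho(tu)/u$. Hence $H_{t'}\circ H_t^{-1}$ is convex whenever $t<t'$.

Let $U$ be uniform on $(0,1)$. By Jensen's inequality, $H_t^{-1}(E[H_t(U)])$ is nondecreasing in $t$. At $t=G(x)$ we have $E[H_t(U)]=m(x)$, so this quantity equals $G(m(x))/G(x)$. *Q.E.D.*

The next lemma does not require lognormality.

**Lemma 4:** *Suppose that $G$ is log-concave, that $F$ is differentiable at $q$, and that $(q-a)G(a)/F(a)\to0$ as $a\downarrow\ell$. Then $C(v)<C_0(v)$ on $(q,X^*]$, and $C(v)/C_0(v)\to0$ as $v\downarrow q$.*

**Proof:** As $b\downarrow q$, we have $a(b)\to\ell$ and $m(b)\to m(q)>\ell$. So all $b$ near $q$ are active. By (2) and Jensen's inequality,

$$\ln G(a)\ge E^Q[\ln G(S)\mid S<K]=\ln G(K)-1 .$$

Since $F(a)=F(b)-F(q)$,

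$$\frac{(b-a)\,G(K)}{b-q}\le e\cdot\frac{b-a}{q-a}\cdot\frac{(q-a)\,G(a)}{F(a)}\cdot\frac{F(b)-F(q)}{b-q}\longrightarrow0 .$$

Thus (6) fails for all $b>q$ close to $q$. As shown in Appendix A.3, this means that $X(b)>X^*$ for those $b$. Proposition 2(i) now gives the first claim.

For $v$ near $q$, we also have $C(v)\le L_v(v)=(v-a(v))\,G(K(v))=o(v-q)$. This gives the second claim. *Q.E.D.*

### B.2 Proof of Proposition 3

(i) By Lemma 2, $b_2$ is not active, so $m(b_2)\le a(b_2)=q$. Hence $b_2\le X^*$.

Let $b>q$ be active. Then $b<b_2\le X^*$, so $a<q$ and $K<X^*$. Put $u=F(a)\in(0,\alpha)$. The function $F^{-1}$ is concave on $(0,2\alpha]$. Comparing its average slopes over $[u,\alpha+u]$ and $[\alpha,\alpha+u]$ gives

$$\frac{b-a}{\alpha}\ge\frac{b-q}{u}.$$

Lemma 3, applied at $K$ and $X^*$, gives

$$\frac{G(K)}{u}\ge\frac{G(X^*)}{\alpha}.$$

The product of these two inequalities is the second condition in (6), and Proposition 2(ii) applies.

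(ii) The lognormal distribution function is log-concave. For $\lambda<0$, the ratio $G/F=\Phi(z)/\Phi(z+|\lambda|)$ tends to zero exponentially fast in $|z|$ as $z\to-\infty$. Lemma 4 applies.

(iii) As $v\to\infty$,

$$P\big(m(v)<S<v\big)\to1-F(\bar s)=\Phi(\lambda-\eta/2)<\alpha .$$

So every large $v$ is active. By Proposition 2(iv) and its proof, an overhedged put secures $v$ for less than $p(v)$. Spending the saving on a slightly higher strike secures a strictly higher level. *Q.E.D.*

## C Several Assets and Dates

We use the inequality of Ehrhard (1983). If $\gamma$ is standard Gaussian measure on $\mathbb R^n$, $A_0$ and $A_1$ are convex sets of positive measure, and $\beta\in(0,1)$, then

$$\Phi^{-1}\big(\gamma((1-\beta)A_0+\beta A_1)\big)\ge(1-\beta)\,\Phi^{-1}(\gamma(A_0))+\beta\,\Phi^{-1}(\gamma(A_1)).$$

We combine it with the rearrangement idea of Dybvig (1988).

### C.1 Sufficiency in Proposition 4

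Let $\theta=\lambda\omega$ with $\lambda\ge0$, and let $g$ secure $v$. Put $V=S+g(\xi)$, $Z=\langle\omega,\xi\rangle$, and

$$\psi(z)=\min\{t:P(V\le t)\ge\Phi(z)\}.$$

The function $\psi$ is nondecreasing, and $\psi(Z)$ has the same $P$-distribution as $V$. Since $V\ge S$, we have $\psi(z)\ge s_0+\sigma_0z$.

The function $\psi$ is also convex. Given $z_0$ and $z_1$, the sets $A_i=\{V\le\psi(z_i)\}$ are convex and have measure at least $\Phi(z_i)$. On $(1-\beta)A_0+\beta A_1$ we have $V\le(1-\beta)\psi(z_0)+\beta\psi(z_1)$. By Ehrhard's inequality, this set has measure at least $\Phi((1-\beta)z_0+\beta z_1)$. The convexity inequality for $\psi$ follows.

Thus $\tilde g(S)=\psi(Z)-S$ is a hedge in the sense of Section 2.1, and it secures $v$. Its hedged payoff is nondecreasing, so $b=q$ in Lemma 1. Its cost is therefore at least $C_0(v)$.

It remains to compare costs. The density $dQ/dP=e^{-\lambda Z-\lambda^2/2}$ is nonincreasing in $Z$. Among events of a given $P$-probability, an upper half-line in $Z$ therefore has the least $Q$-probability. Hence $Q(\psi(Z)>t)\le Q(V>t)$ for every $t$, and

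$$E^Q[g(\xi)]\ge E^Q[\tilde g(S)]\ge C_0(v).$$

### C.2 Necessity in Proposition 4

Write $\theta=\lambda\omega+\theta'$ with $\theta'$ orthogonal to $\omega$. If $\lambda<0$, Lemma 4 applies to the normal distributions of $S$, by the estimate in Appendix B.2(ii). The benchmark then fails.

Suppose instead that $\theta'\ne0$. Put $\xi'=\langle\theta',\xi\rangle/|\theta'|$ and $j=(\xi'-y)^+$. Under $P$, the payoff $j$ is independent of $S$. The likelihood ratio of $\xi'$ gives

$$E^Q[j]\le e^{-|\theta'|y}\,E^P[j].$$

Choose $y$ so large that $E^Q[j]<\delta\,G(X^*)$, where $\delta=E^P[j]/2$.

Fix $v\in(q,X^*)$, and let $V_0$ be the hedged payoff of the benchmark at $v$. Its distribution function $F_0$ is Lipschitz, with $F_0(v)=\alpha$ and $F_0'(v)>0$. By independence and dominated convergence,

$$P(V_0+\varepsilon j<v+\varepsilon\delta)=E^P\big[F_0(v+\varepsilon(\delta-j))\big]=\alpha-\varepsilon\delta F_0'(v)+o(\varepsilon).$$

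For small $\varepsilon>0$, adding $\varepsilon j$ to the benchmark therefore secures $v+\varepsilon\delta$. The total cost is

$$C_0(v)+\varepsilon E^Q[j]<C_0(v)+\varepsilon\delta\,G(X^*)=C_0(v+\varepsilon\delta).$$

So the benchmark is not optimal at $v+\varepsilon\delta$. *Q.E.D.*
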